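\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\pbb}[1]{\mathbb{P}\{#1\}}

\begin{document}

\title{A Short Coupling Proof for Intermittent Private Information Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the achievability theorem of Ye and El~Rouayheb for intermittent private information retrieval. In this problem a user downloads one of $K$ messages at each time from $N$ non-colluding replicated servers, the requests form a known Markov chain, and the requests made at certain publicly known times must stay private. The difficult step is to hide the current request in a small random set that is independent of an earlier request. That step was previously proved by designing and verifying a mass-allocation algorithm. We obtain it by coupling $K$ distributions to one common random sample and counting how many of them reject it. The proof gives the full bound on the distribution of the set size, for two requests and for the whole chain, whenever $N\ge2$ and the message length is a multiple of $N-1$.
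\end{abstract}

\section{Introduction}
Private information retrieval (PIR) \cite{chor,sunjafar} hides a request from the servers at the price of extra download. A user who needs privacy only occasionally would like to pay this price only occasionally. Correlation stands in the way: revealing today's location, for instance, says a great deal about yesterday's.

Ye and El~Rouayheb \cite{ipir} formalized this problem as intermittent PIR. Their scheme places the current request in a random set $U$ that is independent of the last private request, and then runs PIR on the messages in $U$. Their main theorem bounds the distribution of $|U|$, and hence the download cost, through the order statistics of the transition probabilities.

The difficulty of the theorem lies in the existence of $U$, which \cite{ipir} imports from the work of Ye, Naim and El~Rouayheb on ON-OFF privacy \cite[Lemma~3]{onoff}; see also the variant in \cite[Sec.~VI]{onoff2}. To our knowledge these are the only earlier proofs. They are algorithmic. Mass is withdrawn from a residual matrix level by level, and the withdrawn pieces are aligned to form multisets. One then verifies that the matrix is never overdrawn and that the output has the required marginals and independence.

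In this paper we replace the algorithm and its verification by one random experiment. A single candidate request is offered to all $K$ rows of the transition matrix. Each row keeps the candidate or draws a replacement, and $U$ is the set of outcomes. The size of $U$ is at most one plus the number of rows that reject the candidate, and the distribution of this number is read directly from the order statistics. The argument is the three-paragraph proof of Lemma~\ref{lem:coupling}. We also prove the retrieval step and the extension to Markov chains, so that Theorems~1 and~2 of \cite{ipir} are obtained without using any outside result. As is customary, the message length is chosen by the designer; any multiple of $N-1$ will do.

The ingredients are known. The concatenation of obfuscation and retrieval is from \cite{ipir}. The order statistics, a threshold placed among them, and the residual mass above that threshold come from \cite{onoff,onoff2}. The keep-or-replace rule is the classical maximal coupling of two distributions \cite{lindvall}, and a coupling is turned into an independent random variable as in the functional representation lemma \cite[App.~B]{elgamal}. The retrieval code is a symmetric form of the code of Tian, Sun and Chen \cite{tsc}.

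Couplings with few distinct values have also been studied for their own sake. Makur and Singh \cite{makur} maximize the probability that all values agree. They also minimize the expected number of distinct values, either for three distributions or when the second largest probabilities sum to at most one. Phan \emph{et al.} \cite{phan} bound this expectation in general, and use as a baseline the ``star'' coupling of all the distributions to one of them. Our contribution is the observation that a star coupling centered between two consecutive order statistics gives the entire bound of \cite{ipir} at once.

\emph{Organization:}
Section~\ref{sec:model} recalls the model. Section~\ref{sec:two} treats two requests and contains the coupling. Section~\ref{sec:general} treats Markov chains, and Section~\ref{sec:conclusion} concludes.

\emph{Notation:}
We write $[K]=\{1,\ldots,K\}$, $a_+=\max\{a,0\}$ and $X^{[a:b]}=(X^{(a)},\ldots,X^{(b)})$. Inequalities between vectors are coordinatewise. Probability mass functions are written $p(\cdot)$ when the random variables are clear.

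\section{Problem Formulation}
\label{sec:model}
The model is that of \cite{ipir}. At each time $t=0,1,\ldots$, each of $N$ non-colluding servers holds the same $K$ fresh messages $W_1,\ldots,W_K$. The messages are independent, uniform on $\{0,1\}^L$, and independent of the user's requests and randomness. Except in Remark~\ref{rem:retrieval}, we assume that $N\ge2$ and that $L$ is a multiple of $N-1$.

The user wants message number $X^{(t)}\in[K]$, and the requests form a Markov chain whose law is known. A given public sequence $S^{(t)}\in\{0,1\}$, with $S^{(0)}=1$, marks the private times
\[
 \mathcal P_t=\{j\le t: S^{(j)}=1\}.
\]
The user sends server $i$ a query $Q_i^{(t)}$, formed from the requests and privacy status up to time $t$, the earlier queries, and private randomness. The answer $A_i^{(t)}$ is a function of this query and the current messages.

A scheme is \emph{correct} if the user always recovers $W_{X^{(t)}}$ from the answers at time $t$. It is \emph{private} if, for all $t$ and $i$,
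\begin{equation}
\label{eq:privacy}
 I\bigl(X^{(\mathcal P_t)};Q_i^{(t)}\,\big|\,Q_i^{[0:t-1]}\bigr)=0,
\end{equation}
where $X^{(\mathcal P_t)}=(X^{(j)}:j\in\mathcal P_t)$. The \emph{download cost} $\alpha^{(t)}$ is the expected total length of the answers at time $t$, divided by $L$. Costs will be expressed through
\[
 C(N,k)=\sum_{\ell=0}^{k-1}N^{-\ell}
 =\Bigl(1-\frac1N\Bigr)^{-1}\Bigl(1-\frac1{N^k}\Bigr),
\]
which increases with $k$.

\section{Canonical Case: Two Requests}
\label{sec:two}
Let $S^{(0)}=1$ and $S^{(1)}=0$, and denote the rows of the transition matrix by
\[
 p_s(x)=\pbb{X^{(1)}=x\mid X^{(0)}=s},\qquad s,x\in[K].
\]
For each $x$, let $m_1(x)\le\cdots\le m_K(x)$ be the numbers $p_1(x),\ldots,p_K(x)$ in increasing order. With $\lambda_0=0$, put
\begin{equation}
\label{eq:theta}
 \lambda_j=\sum_{x}m_j(x),\quad
 \theta_j=\min\{1,\lambda_j\}-\min\{1,\lambda_{j-1}\}.
\end{equation}
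Since $m_1\le p_1\le m_K$, we have $\lambda_1\le1\le\lambda_K$. Thus $(\theta_1,\ldots,\theta_K)$ is a probability vector, with partial sums $\min\{1,\lambda_j\}$.

\begin{theorem}[{\cite[Theorem~1]{ipir}}]
\label{thm:two}
Let $N\ge2$ and let $L$ be a multiple of $N-1$. For any transition probabilities and any initial distribution, there is a correct and private scheme with $\alpha^{(0)}=C(N,K)$ and
\[
 \alpha^{(1)}=\mathbb E\bigl[C(N,|U|)\bigr],
\]
where $U$ is a random subset of $[K]$ satisfying
\begin{equation}
\label{eq:size}
 \pbb{|U|\le j}\ge\sum_{\ell=1}^{j}\theta_\ell,\qquad j=1,\ldots,K.
\end{equation}
\end{theorem}

Inequality \eqref{eq:size} says that $|U|$ is stochastically dominated by the distribution $\theta$. As $C(N,\cdot)$ is increasing, an explicit bound follows.

\begin{corollary}
The scheme of Theorem~\ref{thm:two} satisfies $\alpha^{(1)}\le\sum_{j=1}^K\theta_j\,C(N,j)$.
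\end{corollary}

The next two subsections prove Theorem~\ref{thm:two}.

\subsection{Concatenation Scheme}
\label{sec:scheme}
\emph{Obfuscation:}
A conditional distribution $w(u|s,x)$ on the subsets $u\subseteq[K]$ is \emph{admissible} if $w(u|s,x)=0$ for $x\notin u$, and there is a distribution $\mu$ such that
\begin{equation}
\label{eq:admissible}
 \sum_x p_s(x)\,w(u|s,x)=\mu(u)\qquad\text{for all }s,u.
\end{equation}
A set $U$ drawn from $w(\cdot|X^{(0)},X^{(1)})$ then contains $X^{(1)}$, has law $\mu$, and is independent of $X^{(0)}$.

\emph{Retrieval:}
The following code (cf.\ \cite{tsc}) retrieves $W_x$ given a set $u\ni x$. Cut each message into equal blocks $W_k[1],\ldots,W_k[N-1]$, and let $W_k[0]$ be the zero block. Read block and server indices modulo $N$. The user draws a fresh uniform vector $F\in\mathbb Z_N^{u}$ and sends server $i$ the query
\[
 Q_i=(u,\,F+i\,e_x),
\]
where $e_x$ is the unit vector at coordinate $x$. A server that receives $(u,f)$ returns $\bigoplus_{k\in u}W_k[f_k]$. If $f=0$, this sum is known to be zero and is not transmitted.

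The sum at server $i$ is $W_x[F_x+i]\oplus B$, where $B$ does not depend on $i$. The server with $F_x+i=0$ therefore supplies $B$, and the other servers then supply all the blocks of $W_x$. So retrieval is correct. Whatever $x$ is, the vector sent to a given server is uniform on $\mathbb Z_N^u$. In particular, each server transmits a block with probability $1-N^{-|u|}$, and the cost is
\[
 \frac{N}{N-1}\bigl(1-N^{-|u|}\bigr)=C(N,|u|).
\]

The scheme uses this code with the set $[K]$ at time $0$ and with the set $U$ at time $1$. It is correct and has the costs stated in Theorem~\ref{thm:two}. Given $X^{(0)}=s$, the queries $Q_i^{(0)}$ and $Q_i^{(1)}$ are independent. The first carries a uniform vector, and the second equals $(u,f)$ with probability $\mu(u)N^{-|u|}$. Their joint law does not depend on $s$, which gives \eqref{eq:privacy} for $t=0,1$.

\begin{remark}
\label{rem:retrieval}
Any other PIR code with cost $C(N,|u|)$ can be substituted, here and in Section~\ref{sec:general}. One attaches $u$ to each query and replaces $N^{-|u|}$ by the law of the query given $u$. When $N^K$ divides $L$, this covers the code of \cite{sunjafar} used in \cite{ipir}. For $N=1$, one downloads all messages in $u$, at cost $C(1,|u|)=|u|$.
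\end{remark}

\subsection{Existence of an Admissible Obfuscation}
\label{sec:existence}
It remains to find an admissible $w$ whose law $\mu$ satisfies \eqref{eq:size}. We generate one request $Y_s$ for every possible value $s$ of the private request, and collect them all in $U$.

\begin{lemma}
\label{lem:coupling}
For any distributions $p_1,\ldots,p_K$ on $[K]$, there are jointly distributed random variables $Y_s\sim p_s$, $s\in[K]$, such that the set $U=\{Y_1,\ldots,Y_K\}$ satisfies
\[
 \pbb{|U|\le j}\ge\min\{1,\lambda_j\},\qquad j=1,\ldots,K.
\]
\end{lemma}

\begin{proof}
Along the polygonal path through $m_1\le\cdots\le m_K$, the sum of the coordinates moves continuously from $\lambda_1\le1$ to $\lambda_K\ge1$. So the path contains a probability vector $r$. For every $j$, either $m_j\le r$ or $r\le m_j$, and hence
\begin{equation}
\label{eq:overlap}
 \sum_x\min\{r(x),m_j(x)\}=\min\{1,\lambda_j\}.
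\end{equation}

Draw $Z\sim r$, and then draw $T$ uniformly from $(0,r(Z)]$. Set $Y_s=Z$ if $T\le p_s(Z)$. Otherwise, draw $Y_s$ afresh with probabilities proportional to $(p_s(x)-r(x))_+$. This second case has probability
\[
 1-\sum_x\min\{r(x),p_s(x)\}=\sum_x\bigl(p_s(x)-r(x)\bigr)_+,
\]
which is exactly the normalizing constant of the fresh draw. (If the constant is zero, no draw is needed.) Therefore
\[
 \pbb{Y_s=x}=\min\{r(x),p_s(x)\}+\bigl(p_s(x)-r(x)\bigr)_+=p_s(x).
\]

On the event $T\le m_j(Z)$, a fresh draw is made only for indices $s$ with $p_s(Z)<m_j(Z)$, and there are at most $j-1$ of these. All the other $Y_s$ equal $Z$, so $|U|\le j$. The probability of this event is the left-hand side of \eqref{eq:overlap}.
\end{proof}

With these random variables, define
\begin{equation}
\label{eq:kernel}
 w(u|s,x)=\pbb{U=u\mid Y_s=x},
\end{equation}
taking $w([K]|s,x)=1$ if $p_s(x)=0$. Since $Y_s\in U$, we have $w(u|s,x)=0$ for $x\notin u$. Since $Y_s\sim p_s$, equation \eqref{eq:admissible} holds with $\mu(u)=\pbb{U=u}$. Thus $w$ is admissible, and the lemma gives \eqref{eq:size}. This completes the proof of Theorem~\ref{thm:two}.\hfill$\square$

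\subsubsection*{Example}
Take the transition matrix of \cite[Sec.~III-B]{ipir}, whose rows are
\[
 (0.1,0.3,0.6),\quad(0.5,0.4,0.1),\quad(0.2,0.5,0.3).
\]
Then $m_1=(0.1,0.3,0.1)$, $m_2=(0.2,0.4,0.3)$ and $m_3=(0.5,0.5,0.6)$, so $\theta=(0.5,0.4,0.1)$. Any probability vector between $m_2$ and $m_3$ satisfies \eqref{eq:overlap}, and we choose $r=(0.3,0.4,0.3)$. The fresh draws for $s=1,2,3$ are then the constants $3,1,2$. Table~\ref{tab:example} lists all outcomes. They give the same obfuscation that is filled in cell by cell in \cite{ipir}.

\begin{table}[t]
\centering
\caption{The coupling in the example.}
\label{tab:example}
\begin{tabular}{|c|c|c|c|c|}
\hline
$Z$ & Range of $T$ & Probability & $(Y_1,Y_2,Y_3)$ & $U$\\
\hline
1 & $(0,0.1]$   & 0.1 & $(1,1,1)$ & $\{1\}$\\
1 & $(0.1,0.2]$ & 0.1 & $(3,1,1)$ & $\{1,3\}$\\
1 & $(0.2,0.3]$ & 0.1 & $(3,1,2)$ & $\{1,2,3\}$\\
\hline
2 & $(0,0.3]$   & 0.3 & $(2,2,2)$ & $\{2\}$\\
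2 & $(0.3,0.4]$ & 0.1 & $(3,2,2)$ & $\{2,3\}$\\
\hline
3 & $(0,0.1]$   & 0.1 & $(3,3,3)$ & $\{3\}$\\
3 & $(0.1,0.3]$ & 0.2 & $(3,1,3)$ & $\{1,3\}$\\
\hline
\end{tabular}
\end{table}

\begin{remark}
\label{rem:exact}
The proof explains the numbers $\theta_j$: by \eqref{eq:overlap}, they form the law of $J=\min\{j:T\le m_j(Z)\}$, and $|U|\le J\le K$. If $U$ is padded to size $J$, it still contains every $Y_s$. Then \eqref{eq:kernel} gives an admissible obfuscation for which \eqref{eq:size} holds with equality.
\end{remark}

\begin{remark}
The polynomial complexity of the earlier algorithms can be retained. The fresh draws need not be independent of one another, so all of them may be obtained by inverting their distribution functions at one uniform variable independent of $(Z,T)$. The vector $(Y_1,\ldots,Y_K)$ is then determined by $Z$, one of at most $K$ ranges of $T$, and one of at most $K^2$ ranges of that variable. Listing these at most $K^4$ cases tabulates $w$.
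\end{remark}

\section{General Case: Markov Chain}
\label{sec:general}
Let $\tau=\tau(t)=\max\mathcal P_t$ be the latest private time. The user will draw a set $U^{(t)}$ at each time $t$, with fresh randomness, from a distribution of the form
\begin{equation}
\label{eq:form}
 w_t\bigl(\,\cdot\mid X^{(\tau)},X^{(t)},U^{[0:t-1]}\bigr).
\end{equation}
The following fact reduces all private requests to the latest one. It plays the role of \cite[Proposition~2]{ipir} and is proved in the appendix.

\begin{proposition}
\label{prop:markov}
If the requests form a Markov chain and the sets are drawn as in \eqref{eq:form}, then $X^{(t)}$ is independent of $X^{[0:\tau]}$ given $(X^{(\tau)},U^{[0:t-1]})$.
\end{proposition}

For a history $v=u^{[0:t-1]}$ of positive probability, put
\[
 p_s^v(x)=\pbb{X^{(t)}=x\mid X^{(\tau)}=s,\ U^{[0:t-1]}=v}.
\]
If $\tau=t$, take $p_s^v$ to be the point mass at $s$ for every $s$. If $\tau<t$ and the conditioning event has probability zero, any distribution may be chosen. Let $\theta_j(v)$ be given by \eqref{eq:theta} for the rows $p_1^v,\ldots,p_K^v$.

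\begin{theorem}[{\cite[Theorem~2]{ipir}}]
\label{thm:general}
Let $N\ge2$ and let $L$ be a multiple of $N-1$. For any known Markov chain of requests and any given privacy status with $S^{(0)}=1$, there is a correct and private scheme with
\[
 \alpha^{(t)}=\mathbb E\bigl[C(N,|U^{(t)}|)\bigr]\qquad\text{for all }t,
\]
where the random sets $U^{(t)}\subseteq[K]$ satisfy
\begin{equation}
\label{eq:size-t}
 \pbb{|U^{(t)}|\le j\mid U^{[0:t-1]}=v}\ge\sum_{\ell=1}^{j}\theta_\ell(v)
\end{equation}
for all $j\in[K]$ and all histories $v$ of positive probability.
\end{theorem}

\begin{proof}
We define the $w_t$ recursively. The rows $p_s^v$ at time $t$ are determined by the chain and by $w_0,\ldots,w_{t-1}$. Apply Lemma~\ref{lem:coupling} and \eqref{eq:kernel} to these rows, and call the resulting obfuscation $w_t(u|s,x,v)$ and its law $\mu_t(u|v)$. The user draws $U^{(t)}$ from \eqref{eq:form} and runs the retrieval code of Section~\ref{sec:scheme} on this set. Since $X^{(t)}\in U^{(t)}$, the scheme is correct and has the stated cost.

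Write $s=x^{(\tau)}$ and $v=u^{[0:t-1]}$. Proposition~\ref{prop:markov} and \eqref{eq:admissible} give
\begin{align}
 p\bigl(u^{(t)}\,\big|\,x^{[0:\tau]},v\bigr)
 &=\sum_x p_s^v(x)\,w_t(u^{(t)}|s,x,v)\notag\\
 &=\mu_t(u^{(t)}|v).\label{eq:key}
\end{align}
So $U^{(t)}$ has law $\mu_t(\cdot|v)$ given the history $v$, and Lemma~\ref{lem:coupling} yields \eqref{eq:size-t}.

Finally, fix a server $i$. Each query $Q_i^{(j)}$ consists of $U^{(j)}$ and a vector. Given all the requests and sets, these vectors are independent and uniform. Hence \eqref{eq:key} gives
\begin{equation}
\label{eq:query}
 p\bigl(q_i^{(t)}\,\big|\,x^{[0:\tau]},q_i^{[0:t-1]}\bigr)
 =\mu_t(u^{(t)}|v)\,N^{-|u^{(t)}|}.
\end{equation}
The right-hand side does not involve $x^{[0:\tau]}$. As $\mathcal P_t\subseteq\{0,\ldots,\tau\}$, this proves \eqref{eq:privacy}.
\end{proof}

\begin{remark}
At a private time, $Y_s=s$ for all $s$, so $U^{(t)}=[K]$ and the scheme is ordinary PIR. In particular $U^{(0)}$ is constant, and for $t\ge1$ the right-hand side of \eqref{eq:query} does not depend on $q_i^{(0)}$. Privacy therefore also holds when $Q_i^{(0)}$ is left out of the conditioning, as it is in the definition displayed in \cite[Sec.~II]{ipir}. Padding as in Remark~\ref{rem:exact} gives a scheme with equality in \eqref{eq:size-t}, which is the explicit form noted in \cite[Sec.~IV]{ipir}.
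\end{remark}

\section{Conclusion}
\label{sec:conclusion}
We have reproved the achievability theorem for intermittent PIR with Markov requests. The obfuscation set is the set of values of a star coupling, and its size is bounded by counting rejections. Reading the requests as locations gives the location privacy mechanism of \cite[Sec.~V]{ipir} with this obfuscation in place of the original one. The guarantee is the same as in \cite{ipir}, and we make no claim that the download cost is optimal.

\appendices
\section{Proof of Proposition~\ref{prop:markov}}
By the Markov property and \eqref{eq:form}, the probability $p(x^{[0:t]},u^{[0:t-1]})$ equals
\[
 p(x^{(0)})\prod_{j=0}^{t-1}p(x^{(j+1)}|x^{(j)})\,
 w_j\bigl(u^{(j)}|x^{(\tau(j))},x^{(j)},u^{[0:j-1]}\bigr).
\]
Fix $u^{[0:t-1]}$. The initial factor and the factors with $j<\tau$ involve only the requests $x^{[0:\tau]}$. The factors with $j\ge\tau$ involve only $x^{[\tau:t]}$, because $\tau(j)=\tau$ for these $j$. Once $x^{(\tau)}$ is also fixed, the probability is thus a function of $x^{[0:\tau-1]}$ times a function of $x^{[\tau+1:t]}$. This is the claimed conditional independence.\hfill$\square$

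\end{document}
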